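# The MIME Ceiling: Sharp Limits on Majority Group Enhancement by Minority Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chari et al. showed that minority samples can improve a classifier for the majority group, and observed that accuracy peaks at an intermediate inclusion ratio. We determine how high such a peak can be for the best learner in their one-dimensional setting. Suppose each class has at most $k$ modes, and $m\le K/2$ of the $K$ training samples come from the minority. The largest possible saving in sample size, over the better of the two single-group training sets, is a factor of order
$$k^2+\frac{\log K}{\log\big((K/m)\log K\big)}.$$
Under an unknown domain gap of up to $T\ge2$ times the target error, it is of order $k^2+\log K/\log T$. Both formulas are sharp up to universal constants, and both are attained by Gaussian mixtures.

## 1 Introduction

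Training on a minority group can help a classifier that will only be tested on the majority. Chari, Ba, Athreya and Kadambi [1] named this the MIME effect. They gave conditions under which one perceptron update on a minority sample beats one update on a majority sample. Their experiments show more: majority accuracy rises and then falls as minority samples replace majority samples. A mixed training set therefore beats *both* pure ones.

In this paper, we ask by how much. The comparison with both pure sets matters, because a sufficiently concentrated minority group beats the majority by any factor with no mixing at all.

For the symmetric Gaussian groups of [1] with no domain gap, the best learner gains nothing from mixing. Yet a perturbation of vanishing size makes the gain grow like $\log K/\log\log K$, and no unimodal groups do better. With $k$ modes, a single minority sample can save a factor of order $k^2$. These two terms add, and together they match the largest possible gain.

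### 1.1 Contributions

- We find the order of the largest MIME gain for every sample size, number of modes, and minority share up to one half (Key Result 1).
- We do the same under an unknown domain gap, which may greatly exceed the target error (Key Result 2).
- We show that for general distributions there is no ceiling, even with one minority sample (Key Result 3).

### 1.2 Outline of Theoretical Scope

As in [1], the task is binary classification of a scalar feature from a fixed backbone, and only the threshold is learnt. We allow every learning rule. The upper bounds need no symmetry, smoothness or moment conditions. Section 3 states the results, Section 4 constructs the extremal examples, and the supplement proves the upper bounds.

## 2 Related Work

**Helpful distribution shift:** The theorems of [1] establish the sign of a one-step effect. Medvedev et al. [2] quantify gains from mismatched mixing proportions, starting from models of per-group learning curves.

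**Learning from two sources:** Hanneke and Kpotufe [3] characterize, through moduli of transfer, when source and target data are complementary. Zhou and Yang [4] and Wu et al. [5] find regression problems in which two samples of very different sizes give a faster rate than either alone. Our gain is a sample-size analogue of the acceleration rate in [4]. We give each pure baseline the whole budget, and we bound the gain over all pairs of $k$-modal groups.

**Location estimation:** The closest technical work is by Compton and Valiant [6]. They attain the two-point testing rate for a known unimodal density, losing a logarithmic factor in sample size. For unimodal location families, this implies a ceiling of $O(\log K)$. We find the true order, including its dependence on $k$, $m$ and the domain gap.

We borrow their use of sample points as candidate locations. Smoothing by added noise, and the Gaussian with a narrow spike as a difficult example, appear in Gupta et al. [7]. We also use robust Hellinger selection [8, 9], variation diminishing kernels [10], and the squared-sine profile of least Fisher information [11].

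## 3 Statistical Limits of the MIME Effect

We make two assumptions.

- **Assumption 1:** A group is a density $p(x,y)$ on $\mathbb R\times\{1,2\}$ whose ideal threshold is $0$ and whose labels both have positive probability. Majority samples follow $p_{\rm major}(x-\theta,y)$ and minority samples follow $p_{\rm minor}(x-\theta',y)$. All samples are independent.
- **Assumption 2:** The learner knows both densities and the group of each sample, but not $\theta$ or $\theta'$. It outputs a threshold $\hat\theta$ by any randomized rule.

**Definition 1** (Modality): *A group is $k$-modal if each $p(\cdot,y)$ is bounded and the line can be cut into at most $k$ intervals, on each of which $p(\cdot,y)$ is nondecreasing up to a point, its mode, and nonincreasing afterwards.* This covers classes that are mixtures of $k$ univariate Gaussians [12].

**Definition 2** (Success): *Fix a target error $\varepsilon>0$ and a bound $\delta\ge0$ on the domain gap. A training set succeeds if some learner achieves $|\hat\theta-\theta|\le\varepsilon$ with probability at least $3/4$, for all $\theta,\theta'$ with $|\theta-\theta'|\le\delta$.* The distance $|\hat\theta-\theta|$ is the performance measure of [1].

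**Definition 3** (MIME Gain): *Let $N_{\rm major}$ and $N_{\rm minor}$ be the smallest sizes of successful all-majority and all-minority training sets. If $K-m$ majority samples and $m$ minority samples succeed, their gain is*
$$\min\{N_{\rm major},N_{\rm minor}\}/K .$$

Throughout, $K\ge3$ and $1\le m\le K/2$. The constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, are universal. We write
$$H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad d_p(t)=H\big(p,\,p(\cdot-t)\big),$$
where shifts act on $x$. Recall that $H^2$ is jointly convex, that $H^2\le2\,\mathrm{TV}$, and that $\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\sqrt n\,H(p,q)$.

Consider first symmetric Gaussian groups with $\delta=0$. Subtracting the known class offsets leaves a normal mean problem, whose best success probability is
$$2\Phi\Big(\varepsilon\sqrt{(K-m)/\sigma_{\rm major}^2+m/\sigma_{\rm minor}^2}\Big)-1.\tag{1}$$
This is monotone in $m$, so the gain is at most $1$.

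### Key Result 1: The largest gain depends on modality and inclusion ratio

**Theorem 1:** *Let $\delta=0$. The supremum of the gain, over all $\varepsilon$ and all pairs of $k$-modal groups, is*
$$\Theta\left(k^2+\frac{\log K}{\log\big((K/m)\log K\big)}\right).$$

**Proof (Sketch):** The full proof is in Section 4 and Supplement D. A successful learner distinguishes about $T$ thresholds in a window of radius $T\varepsilon$. One group must then carry about $(\log T)/K$ units of information per sample. We show that this group can search the entire line alone with $O(K(k^2+\log K/\log T))$ samples, and reach error $\varepsilon$ with $O(KT^2)$ more. A suitable choice of $T$ gives the bound. ∎

### Key Result 2: Large gains survive a large domain gap

Theorem 2 of [1] requires the gap to be smaller than the current error. We treat gaps $\delta\ge2\varepsilon$. Minority data alone then never succeed, so the gain is $N_{\rm major}/K$.

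**Theorem 2:** *Let $T\ge2$ and $\delta=T\varepsilon$. For every $m$, the supremum of the gain over all $\varepsilon$ and all pairs of $k$-modal groups is*
$$\Theta\left(k^2+\frac{\log K}{\log T}\right).$$

**Proof (Sketch):** The full proof is in Section 4 and Supplement E. Within a window of radius $\delta$, minority samples can be simulated. Majority data therefore only have to find the window. ∎

### Key Result 3: General distributions have no ceiling

**Theorem 3:** *For all $K$, $\varepsilon$, $\delta$ and $k\ge2$, there are a Gaussian minority and a majority with at most $k$ Gaussian components per class such that $K-1$ majority samples and one minority sample have gain at least $k^2/480$.*

**Proof (Sketch):** The full proof is in Section 4.1. The majority density contains a comb. One majority sample can locate a tooth precisely, and one minority sample identifies which tooth it is. ∎

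## 4 Verifying Tightness on Gaussian Mixtures

In every example the labels are equally likely. A sample is its group's threshold plus $\xi$ if $y=2$, and minus $\xi$ if $y=1$. Here $\xi$ is a Gaussian mixture whose components have positive means. The threshold is then ideal, and classification error increases with distance from it.

For the minority we take $\xi\sim\mathcal N(\mu,\sigma^2)$. Subtracting $\pm\mu$ gives samples from $\mathcal N(\theta',\sigma^2)$. We take $\mu$ small enough that the minority has the larger overlap $\Pr(\xi<0)$, as [1] requires. By (1), $N_{\rm minor}\ge(\sigma/\varepsilon)^2$.

A gain of at least $1/2$ is always available. Take two Gaussian groups of equal variance, and choose $\varepsilon$ so that $K-m$ majority samples just succeed. It therefore suffices to attain each term of Theorems 1 and 2 when it exceeds a constant.

### 4.1 A Comb Gives the Term $k^2$

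**Construction:** Put $w=\min\{1,6/K\}$, $\sigma=\varepsilon k\sqrt K$ and $b=10(\delta+2\sigma)$. For the majority, let
$$\xi\sim(1-w)\,\mathcal N(1,\tau^2)+w\sum_{j=1}^{k-1}a_j\,\mathcal N(jb,s^2),\qquad a_j=\frac2k\sin^2\frac{\pi j}{k},$$
with $s$ sufficiently small and $\tau$ sufficiently large.

**The mixed set succeeds:** Each of the following has probability at least $0.95$.

- One recentred minority sample $\theta_0$ lies within $b/10$ of $\theta$.
- At least one of the $K-m\ge K/2$ majority samples comes from the comb.
- Every comb sample lies within $\varepsilon$ of the centre of its tooth, and every other majority sample is farther than $3kb$ from $\theta$.

On these events, the majority sample $x$ nearest to $\theta_0$ is within $\varepsilon$ of $\theta+b\mathbb Z$. The point of $x+b\mathbb Z$ nearest to $\theta_0$ is then within $\varepsilon$ of $\theta$.

**The pure sets fail:** A shift by $b$ moves each tooth onto its neighbour. By convexity and homogeneity of $H^2$, for large $\tau$,
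$$d_{\rm major}(b)^2\le\frac{b^2}{4\tau^2}+w\sum_{j=1}^k\big(\sqrt{a_j}-\sqrt{a_{j-1}}\big)^2\le\frac{b^2}{4\tau^2}+\frac{2\pi^2w}{k^2}\le\frac{120}{Kk^2}.$$
Success at both $\theta=0$ and $\theta=b$ requires total variation at least $1/2$. Hence $N_{\rm major}\ge Kk^2/480$. Also $N_{\rm minor}\ge Kk^2$. This proves Theorem 3. ∎

### 4.2 A Hidden Bump Gives the Logarithmic Term

**Construction:** For Theorem 1, put $T=(K/m)\log K$ and $\sigma=T\varepsilon\sqrt m$. For Theorem 2, $T$ is given and we put $\sigma=T\varepsilon/2$. In both cases $T\ge2$. We may assume that $K$ is large and $T\le K$, since otherwise $\log K/\log T=O(1)$.

Let $\varepsilon=w=C_0(\log T)/K$, for a large constant $C_0$. For the majority, let $\xi-1$ have the unimodal density
$$g=(1-w)\,\mathcal N(0,1)+w\,\mathcal N(0,w^2).$$
Recentred majority samples have density $g(\cdot-\theta)$, independently of their labels.

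**The mixed set succeeds:** The mean of the recentred minority samples is within $2Tw$ of $\theta$ with probability at least $0.95$.

We have $g\le1$, and $g(x)-g(x-w)\ge0.09$ on $[-w,0]$. Thus $d_g(w)^2\ge w/500$. Lemma 1(a) of the supplement then gives $d_g(t)\ge\sqrt w/400$ for $|t|\ge w$. Also $d_g(t)^2\le2|t|$, since $g$ is unimodal and at most $1$.

Cover the window by a grid of spacing $cw$, which has $O(T)$ points. Select a grid point from the majority samples using Fact 1 of the supplement. With probability at least $0.95$,
$$d_g(\hat\theta-\theta)\le B\Big(\sqrt{2cw}+\sqrt{2\log(CT)/K}\Big)<\sqrt w/400,$$
if $c$ is small and then $C_0$ is large. Hence $|\hat\theta-\theta|<\varepsilon$.

**The pure sets fail:** Consider the thresholds $\theta_j=3wj$ for $1\le j\le V=\lceil K^{1/4}\rceil$. For large $K$ we have $\theta_j^2\le w\le1$. Gaussian integration gives
$$\chi^2\big(g(\cdot-\theta_j)\,\|\,\mathcal N(0,1)\big)\le2\big(e^{\theta_j^2}-1\big)+2w^2\,\frac{e^{\theta_j^2/(2-w^2)}}{w\sqrt{2-w^2}}\le10w .$$
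Thus $n$ majority samples carry at most $10nw$ nats about a uniformly random $j$. A successful learner identifies $j$ with probability at least $3/4$, so Fano's inequality gives $\frac34\log V\le10nw+\log2$. Therefore
$$N_{\rm major}\ge cK\log K/\log T .$$
For Theorem 1, $N_{\rm minor}\ge T^2m\ge K\log^2K$. For Theorem 2 it is infinite. This completes both lower bounds. ∎

## 5 Discussion

**Optimality of inclusion ratios:** Fix $k$ and let $\delta=0$. The ceiling reaches its largest order, $\log K/\log\log K$, exactly when $m/K\ge(\log K)^{-O(1)}$. It stays bounded when $m\le K^{0.99}$, which includes the one-sample swap of [1]. Choosing groups adaptively cannot raise the largest order, since an adaptive learner can be simulated from $K$ samples of each group.

**Sensitivity to Gaussianity:** The majority in Section 4.2 is within total variation $O((\log K)/K)$ of a Gaussian group. Gaussian-looking histograms therefore do not imply the conclusion drawn from (1).

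**Limitations:** The features are one-dimensional and the group densities are known up to translation. The ceiling compares optimal learners, so a fixed rule such as the perceptron may show a different ratio. The examples are extremal, and we do not claim that they explain the experiments in [1].

**Conclusion:** When groups share a threshold, mixing can save a factor of order $k^2+\log K/\log\log K$ in data, and no more.

## Supplementary Contents

- Section A studies shifts and smoothing.
- Section B selects a threshold from a list.
- Section C learns a threshold from one group.
- Sections D and E prove the upper bounds of Theorems 1 and 2.

Every stage of every procedure uses fresh samples. Integrals include a sum over the label, which we usually suppress.

## A Shifts and Smoothing

We use the following published selection guarantee.

**Fact 1** [8, 9]: *There is a universal $B\ge1$ with this property. Given $N$ densities $q_j$, a number $\alpha\in(0,1)$, and $n$ independent samples from any density $q$, one can select $\hat\jmath$ so that, with probability at least $1-\alpha$,*
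$$H(q,q_{\hat\jmath})\le B\Big(\min_jH(q,q_j)+\sqrt{\log(2N/\alpha)/n}\Big).$$

Let $M_q(r)=\max_{|t|\le r}d_q(t)$. We drop the subscript when it is clear. The function $d$ is even, continuous and subadditive. Hence, for $t,r,S>0$,
$$M(S)\le(S/t)\,d(t)+M(t),\qquad d(t)\le(1+t/r)\,M(r).\tag{2}$$

Call a bounded density $q$ *$k$-crossing* if $q(\cdot,y)-a$ has at most $2k$ strict sign changes for every $y$ and every $a>0$. Every $k$-modal group is $k$-crossing. Points are *$s$-separated* if their pairwise distances are at least $s$.

**Lemma 1:** *Let $q$ be $k$-crossing.*

*(a) $M(S)\le(S/t+16k)\,d(t)$ for all $S,t>0$.*

*(b) If $0<16\eta\le M(s)$, a ball $\{t:d(t-z)\le\eta\}$ contains at most $1+64k\eta/M(s)$ points that are $s$-separated.*

**Proof:** We first show that any $s$-separated points $t_1,\dots,t_{4k}$ satisfy
$$\max_l d(t_l)\ge M(s)/4.\tag{3}$$
Let $f=\sqrt q$, and choose $u\in[0,s]$ with $d(u)=M(s)$. Fix $x$ with $f(x)\ne f(x-u)$, and let $a$ be the midpoint of these two values.

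The intervals $[x-u-t_l,\,x-t_l]$ have disjoint interiors. So $f-a$ has strictly opposite signs at the endpoints of at most $2k$ of them. For each of the remaining indices, of which there are at least $2k$,
$$\big(f(x)-f(x-t_l)\big)^2+\big(f(x-u)-f(x-u-t_l)\big)^2\ge\tfrac14\big(f(x)-f(x-u)\big)^2 .$$
Summing and integrating gives $2\sum_l d(t_l)^2\ge kM(s)^2/2$, which implies (3).

For (a), apply (3) to $0,t,\dots,(4k-1)t$. This gives $M(t)\le16k\,d(t)$. Now use (2).

For (b), let $t_0<\dots<t_v$ be such points, with $v\ge1$. Put $u_i=t_i-t_0$ and $R=\lceil4k/v\rceil$. The points $ju_v+u_i$, for $0\le j<R$ and $0\le i<v$, are $s$-separated. There are at least $4k$ of them, and each has $d\le2R\eta$. By (3), $R\ge M(s)/(8\eta)\ge2$. Hence $4k/v\ge R/2\ge M(s)/(16\eta)$. ∎

A superscript on a function denotes smoothing: $q^r=q*\kappa_r$, where $\kappa_r(x)=e^{-|x|/r}/(2r)$. A learner can turn samples of $q(\cdot-\theta)$ into samples of $q^r(\cdot-\theta)$ by adding independent noise.

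**Lemma 2:** *Let $q$ be a bounded density and $0<r\le S$.*

*(a) If $q$ is $k$-crossing, so is $q^r$.*

*(b) $H(q,q^r)^2\le5M_q(r)^2$ and $H(q^r,q^S)^2\le5M_{q^r}(S)^2$.*

*(c) $d_{q^r}(t)\le3|t|\,M_q(r)/r$.*

*(d) $q^r(x+t)\le e^{|t|/r}q^r(x)$ and $q^S\ge(r/S)\,q^r$.*

**Proof:** Let $e_+$ be the exponential density with mean $r$, and $e_-$ its reflection. Then $\kappa_r=e_+*e_-=(e_++e_-)/2$.

(a) For $f=q-a$ we have $e^{x/r}(f*e_+)(x)=r^{-1}\int_{-\infty}^xe^{z/r}f(z)\,dz$. Suppose this alternates strictly in sign at $x_1<\dots<x_j$. Then so do its increments over $(-\infty,x_1),(x_1,x_2),\dots$, so $f$ alternates at $j$ points. The same argument applies to $e_-$.

(b) Convexity and (2) give $H(q,q^r)^2\le\mathbb E(1+|Z|/r)^2\,M_q(r)^2=5M_q(r)^2$, where $Z\sim\kappa_r$. Fourier transforms show that $q^S=\lambda q^r+(1-\lambda)(q^r)^S$ with $\lambda=r^2/S^2$. The second bound follows from the first by convexity.

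(c) Let $q_\pm=q*e_\pm$. Then $q^r=(q_++q_-)/2$ and $(q^r)'=(q_--q_+)/(2r)$. Hence
$$\big|(\sqrt{q^r})'\big|\le\big|\sqrt{q_+}-\sqrt{q_-}\big|/(2r).$$
As in (b), $H(q,q_\pm)\le\sqrt5\,M_q(r)$. Thus $\|(\sqrt{q^r})'\|_2\le\sqrt5\,M_q(r)/r$, which gives (c).

(d) Both inequalities hold pointwise for the kernels. ∎

## B Selecting a Threshold from a List

One application of Fact 1 to a list of size $N$ would cost a factor $k^2\log N$. We reduce this to $k^2+\log N$ by alternating selection and smoothing.

**Lemma 3:** *Let $q$ be $k$-crossing, $0<h\le M_q(S)$ and $\gamma=h/(100Bk)$. Suppose a given list of $N$ points contains a point $z$ with $d_q(z-\theta)\le\gamma$. Then $O\big((k^2+\log N)/h^2\big)$ samples from $q(\cdot-\theta)$ locate $\theta$ within $S/k$, with probability at least $0.99$.*

**Proof:** Let $A=2^{11}$. We run one round for each power of two $J\in[A,k/A]$, in decreasing order. Each round replaces both $q$ and the list. We maintain three properties: $q$ is $k$-crossing, $M_q(S)\ge h/2$, and some listed $z$ has $d_q(z-\theta)\le\gamma$.

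*Selection.* In round $J$, put
$$\eta=Jh/k,\qquad a=h/J+16\eta\le17h/A .$$
Let $N_J$ be the current list size. By Fact 1, $O(\log(2N_JJ)/\eta^2)$ samples give a point $z$ with $d(z-\theta)\le\eta$, except with probability $1/J$.

Choose $s\le S$ with $M(s)=a$, and let $u=\max\{t\in[0,s]:d(t)\le2\eta\}$, which is positive. Take a maximal $s$-separated subset of $\{t:d(t-z)\le\eta\}$. By Lemma 1(b), it has at most $1+64J^2$ points. One of them, $t$, satisfies $|t-\theta|\le s$ and $d(t-\theta)\le2\eta$, so $|t-\theta|\le u$. Thus $\theta$ lies in one of $O(J^2)$ known intervals of radius $u$.

*Smoothing.* Put $\rho=ua/\eta$. By (2), $M(\rho)\le(a/\eta)\,d(u)+M(u)\le3a$. Lemma 2(b,c) gives
$$M_{q^\rho}(S)\ge M_q(S)-18a,\qquad d_{q^\rho}(t)\le9\eta|t|/u .$$
Replace $q$ by $q^\rho$. Replace the list by a grid of spacing $u\gamma/(9\eta)$ on these intervals. The new list has $O(J^3)$ points, one of which is within $\gamma$ of $\theta$ in the new distance.

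Lemma 2(a) preserves the crossing property. Over all rounds, $M(S)$ falls by at most
$$18\sum_J\big(h/J+16Jh/k\big)\le612h/A<h/2 .$$
So all three properties persist, except with probability $\sum_J1/J\le2/A$.

*Cost.* The first round has $\eta\ge h/(2A)$ and uses $O(\log(2Nk)/h^2)$ samples. Later rounds have $N_J=O(J^3)$. Together they use $\sum_JO\big(k^2\log J/(J^2h^2)\big)=O(k^2/h^2)$ samples.

*Final choice.* Either the list now has $O(1)$ points, or there were no rounds and $k<A^2$. In both cases, Fact 1 gives
$$d(\hat\theta-\theta)\le2B\gamma=h/(50k)$$
with probability at least $0.995$, within the stated budget. By Lemma 1(a), $|t|\ge S/k$ implies $d(t)\ge h/(34k)$. Hence $|\hat\theta-\theta|<S/k$. ∎

## C Learning from One Group

The next lemma adapts the candidate construction of [6].

**Lemma 4:** *Let $p$ be $k$-modal. From $n$ samples of $p(\cdot-\theta)$ one can form a list of at most $kn$ points. It contains a point $z^*$ with $\mathbb E\,\mathrm{TV}\big(p(\cdot-z^*),p(\cdot-\theta)\big)\le1/n$.*

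**Proof:** List the points $x_i-\nu$, where $\nu$ ranges over the modes of class $y_i$. Let $F$ be the distribution function, under $p$, of the distance from $x$ to the nearest mode of its class. It is continuous.

A level set $U=\{p(\cdot,y)>a\}$ is a disjoint union of intervals $I$, each with a mode in its closure. For $u>0$,
$$|U\setminus(U+u)|\le\sum_I\min\{|I|,u\}.$$
The right side is at most the measure of the part of $U$ within $u$ of a mode. Integrating over $a$ gives $\mathrm{TV}(p,p(\cdot-u))\le F(u)$.

For the listed point $z^*$ nearest to $\theta$, the variable $F(|z^*-\theta|)$ is the minimum of $n$ independent uniform variables. Its mean is $1/(n+1)$. ∎

We also need to measure how far a density rises above its local average. For $L\ge1$, define
$$\psi_r=\min\Big\{L,\ \big(\log(p/p^r)-5\big)_+\Big\},\qquad W(r)=\int p\,\psi_r .$$
By dominated convergence, $W$ is continuous and $W(r)\to0$ as $r\to0$.

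**Lemma 5:** *Let $p$ be $k$-modal, and let $K,L\ge1$ be any real numbers with*
$$M_p(S)^2+W(S)\ge L/K .$$
*Then $O\big(K(k^2+\log(2K)/L)\big)$ samples from $p(\cdot-\theta)$ locate any $\theta\in\mathbb R$ within $S/k$, with probability at least $0.9$.*

**Proof:** We treat two cases.

**Case 1: $M_p(S)^2\ge L/(1000K)$.** Put $h^2=L/(1000K)$, and let $\gamma$ be as in Lemma 3. Apply Lemma 4 with $n=\lceil200/\gamma^2\rceil=O(k^2K)$. By Markov's inequality, $d(z^*-\theta)\le\gamma$ with probability at least $0.99$. Lemma 3, with $N=O(k^3K)$, finishes this case.

**Case 2: $M_p(S)^2<L/(1000K)$.** Then $W(S)\ge L/(2K)$. Choose $r<S$ with $W(r)=L/(4K)$.

*Step 1: a test statistic.* Put $\chi=e^{\psi_r}-1$ and $\Psi=\psi_r-8\chi^r$. The definition of $\psi_r$ gives
$$0\le\chi\le e^{-5}\,(p/p^r)\min\{\psi_r,1\}.$$
Since the kernel is symmetric, $\int p\chi^r=\int p^r\chi\le e^{-5}W(r)$.

On an interval $I$ of length $r$ we have $p^r\ge p(I)/(2er)$, so $\int_Ip/p^r\le2er$. Summing over consecutive intervals gives $\kappa_r*(p/p^r)\le2e/(1-e^{-1})<9$. Hence $8\chi^r\le72e^{-5}<1$. It follows that
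$$\mathbb E_p\Psi\ge0.9\,W(r),\qquad\mathbb E_p\Psi^2\le2L\,W(r).\tag{4}$$

Let $q$ be any translate of $p$, and suppose $x$ is farther than $r$ from all modes of $q$ in its class. Then $q\ge q(x)$ on an interval of length $r$ adjacent to $x$, so $q(x)\le4q^r(x)$. In particular, $\chi$ vanishes farther than $r$ from the modes of $p$.

Call $z$ *misaligned* if $|\theta-z-(\nu-\nu')|>2r$ for all modes $\nu,\nu'$ of a common class. For such $z$, the data recentred at $z$ have a density $q$ with $q\le4q^r$ wherever $\chi>0$. Thus $\mathbb E_q\chi\le4\,\mathbb E_q\chi^r$. Using $e^{-v}\le1-v/2$ on $[0,1]$,
$$\mathbb E_qe^{\Psi}=\mathbb E_q\big[(1+\chi)e^{-8\chi^r}\big]\le1+\mathbb E_q\chi-4\,\mathbb E_q\chi^r\le1.\tag{5}$$

*Step 2: a short list of intervals.* Let $n=\lceil CK(1+\log(2kK)/L)\rceil$, with $C$ large. Form the list of Lemma 4 from $10^4n$ samples. On $n$ further samples, accept a listed $z$ if
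$$\sum_i\Psi(x_i-z,y_i)\ge nW(r)/2 .$$

With probability at least $0.99$, the total variation in Lemma 4 is at most $1/(100n)$. The law of the test sample recentred at $z^*$ is then within $0.01$ of $p^{\otimes n}$. By (4) and Chebyshev's inequality, $z^*$ is rejected with probability at most $0.01+50K/n\le0.02$.

By (5) and a union bound, the probability of accepting any misaligned point is at most $10^4kn\,e^{-nL/(8K)}\le0.01$.

Choose any accepted point. With probability at least $0.96$, one exists and it is not misaligned. This places $\theta$ in one of at most $2k^2$ known intervals of radius $2r$.

*Step 3: a smoothing scale that keeps the signal.* Let $E=\{\psi_S>0\}$ and $E_\ell=\{p^r>e^\ell p^S\}$. On $E$ we have $(\sqrt p-\sqrt{p^S})^2\ge p/2$. So Lemma 2(b) gives $p(E)\le10M_p(S)^2\le L/(100K)$.

Since $\psi_S-\psi_r\le\mathbf 1_E\min\{L,(\log(p^r/p^S))_+\}$,
$$\frac{L}{4K}\le W(S)-W(r)\le\int_0^Lp(E\cap E_\ell)\,d\ell .$$
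The range $\ell\le6$ contributes at most $L/(8K)$. Hence $L>6$ and $\int_6^Lp(E_\ell)\,d\ell\ge L/(8K)$. As $\int_6^L(1+Le^{-\ell})\,d\ell<2L$, some $\ell\ge6$ satisfies
$$p(E_\ell)\ge\frac{1+Le^{-\ell}}{16K}.$$
For this $\ell$, put
$$\rho=re^{\ell/2},\qquad h^2=\frac{1+Le^{-\ell}}{1000K}.$$

Lemma 2(d) now has three consequences.

- Since $E_\ell$ is nonempty, $e^\ell<S/r$. Hence $\rho<S$.
- On $E_\ell$, we have $p^\rho\ge e^{-\ell/2}p^r>e^3p^S$.
- Within distance $\rho$ of $E_\ell$, we therefore have $p^\rho\ge e\,p^S$.

This neighbourhood has $p^\rho$-mass at least $(1-e^{-1})\,p(E_\ell)$. Thus
$$H(p^\rho,p^S)^2\ge(1-e^{-1/2})^2(1-e^{-1})\,p(E_\ell)\ge p(E_\ell)/11 .$$
Lemma 2(b,c) gives
$$M_{p^\rho}(S)\ge h,\qquad d_{p^\rho}(t)\le\frac{3|t|\,M_p(S)}{re^{\ell/2}}\le\frac{3h|t|}{r}.$$

*Step 4: selection.* Place a grid of spacing $r/(300Bk)$ on each interval from Step 2. This gives $O(k^3)$ points satisfying the hypothesis of Lemma 3 for $p^\rho$. That lemma locates $\theta$ within $S/k$, using $O(k^2/h^2)=O(k^2K)$ samples. The total failure probability is at most $0.05$, and every stage fits the stated budget. ∎

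## D Proof for Theorem 1

We first show that success forces one group to satisfy the hypothesis of Lemma 5.

**Lemma 6:** *Let $T\ge e^{12}$, $L=\log T$ and $S=T\varepsilon$. Suppose a learner sees $K$ independent samples, the $i$-th from $p_i(\cdot-\theta)$. Suppose it has error at most $\varepsilon$ with probability at least $2/3$ whenever $|\theta|\le S$. Then some $p_i$ satisfies $M(S)^2+W(S)\ge cL/K$.*

**Proof:** Write $M_i$ and $W_i$ for the values of $M(S)$ and $W(S)$ for $p_i$. Run the learner under the reference law $\bigotimes_ip_i^S$. There are at least $T/2$ thresholds in $[-S,S]$ whose success events are disjoint. For one of them, $\theta$, the success event has reference probability at most $2/T$.

Now draw the data at this $\theta$, and put $Z_i=\log\big(p_i(x_i-\theta)/p_i^S(x_i)\big)$. A change of measure gives
$$\Pr\Big(\sum_iZ_i>L/2\Big)\ge\frac23-\frac{2e^{L/2}}{T}\ge\frac12 .$$
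By Lemma 2(d), $Z_i\le1+\log(p_i/p_i^S)(x_i-\theta)$. So on this event, either $\sum_i\min\{Z_i,6\}>L/4$ or $\sum_i\psi_{S,i}(x_i-\theta)\ge L/4$. Here $\psi_{S,i}$ is the function $\psi_S$ for $p_i$.

For $v\ge0$ and $D\ge1$,
$$v\min\{v,D\}-2v+1\le(1+\sqrt D)^2(\sqrt v-1)^2 .$$
Indeed, for $v\le D$ the left side is $(v-1)^2$. For $v>D$, the number $v(D-1)^2/D$ lies between the two sides.

Take $D=e^6$ and $v=p_i(\cdot-\theta)/p_i^S$, and integrate against $p_i^S$. By Lemma 2(b) and the triangle inequality, $H(p_i(\cdot-\theta),p_i^S)\le4M_i$. We obtain $\mathbb E\,e^{\min\{Z_i,6\}}\le1+CM_i^2$. Markov's inequality, applied to both alternatives, gives
$$\frac12\le\exp\Big(C\sum_iM_i^2-\frac L4\Big)+\frac4L\sum_iW_i .$$
If $C\sum_iM_i^2\le L/8$, the first term is below $1/4$, and so $\sum_iW_i\ge L/16$. In either case $\sum_i(M_i^2+W_i)\ge cL$. ∎

**Lemma 7:** *Let $p$ be $k$-modal and $T\ge2$. Suppose $K$ samples from $p(\cdot-\theta)$ give error at most $\varepsilon$ with probability at least $2/3$ whenever $|\theta|\le T\varepsilon$. Then $O\big(K(k^2+\log K/\log T)\big)$ samples give error at most $\varepsilon$ with probability at least $3/4$ for every $\theta\in\mathbb R$.*

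**Proof:** Put $S=T\varepsilon$. If $T\ge e^{12}$, Lemma 6 supplies the hypothesis of Lemma 5, with $L=\log T$ and $CK$ in place of $K$.

If $T<e^{12}$, the learner distinguishes $\theta=2\varepsilon$ from $\theta=-2\varepsilon$, so $\sqrt K\,d(4\varepsilon)\ge1/3$. Then $M(S)^2\ge d(2\varepsilon)^2\ge1/(36K)$, and Lemma 5 applies with $L=1$.

In both cases we locate $\theta$ within $S$ with probability at least $0.9$, inside the stated budget. Recentre at this estimate, run the given learner on a constant number of fresh batches, and take the median. It has error at most $\varepsilon$ with conditional probability at least $0.9$. ∎

We now prove the upper bound. Suppose $K-m$ majority samples and $m$ minority samples succeed with $\delta=0$. In each case below, $S=T\varepsilon$. A $k$-modal group is also $(k+\lceil T\rceil)$-modal, and Lemma 5 with this larger modality gives error at most $\varepsilon$.

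**Case 1: $K/m\le4\log K$.** Take $T=e^{12}(\log K)^{1/3}$. By Lemmas 6 and 5, one of the groups succeeds alone with
$$O\big(K(k^2+T^2+\log K/\log T)\big)$$
samples. Here $T^2=O(\log K/\log T)$ and $\log((K/m)\log K)\le6\log T$. The bound follows.

**Case 2: $K/m>4\log K$.** Take $T=\sqrt{K/m}\ge2$.

Suppose first that $M_{\rm minor}(S)^2\ge1/(144m)$. Apply Lemma 5 to the minority, with $L=1$ and with $144m$ in place of $K$. This gives
$$N_{\rm minor}=O\big(m(k^2+T^2+\log K)\big)=O(Kk^2).$$

Otherwise, for every $|\theta|\le S$, the law of the $m$ minority samples is within total variation $1/12$ of their law at $0$. Replace them by samples simulated at $0$. The resulting learner uses only majority data. It has error at most $\varepsilon$ with probability at least $3/4-1/12=2/3$ whenever $|\theta|\le S$. By Lemma 7,
$$N_{\rm major}=O\big(K(k^2+\log K/\log T)\big).$$
Since $(K/m)\log K\le T^4$, the bound follows. With Section 4, this proves Theorem 1. ∎

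## E Proof for Theorem 2

Suppose the mixed training set succeeds with $\delta=T\varepsilon$. Simulate its minority samples at $\theta'=0$. By Definition 2, the resulting majority-only learner has error at most $\varepsilon$ with probability at least $3/4$ whenever $|\theta|\le T\varepsilon$. Lemma 7 gives
$$N_{\rm major}=O\big(K(k^2+\log K/\log T)\big).$$
With Section 4, this proves Theorem 2. ∎
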